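# Exact minimum spanning trees of low-dimensional point clouds in near-linear expected time under one random linear distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimensions $m\ge3$, the published worst-case bounds for the exact Euclidean minimum spanning tree (MST) of $n$ points are polynomially superlinear. We prove that one small random linear map, applied to the whole cloud, removes this difficulty.

Let $R\subset\mathbb R^m$ be any cloud with aspect ratio $\Delta$. Perturb the inner product at random, so that squared distances change by factors within $1\pm\sigma$. A deterministic algorithm that sees only the distorted cloud finds its exact MST, and hence its mergegram, in expected time $O(\sigma^{-m/2}n\log 2\Delta)$ for every fixed $m$. Randomly rescaling the $m$ coordinate axes is enough, at the cost of a factor $\log^{m/2}2\Delta$. For the full perturbation in an arbitrary dimension, the expected time is $c^{O(\log(m/\sigma))}n\log^2n$, where $c$ is the expansion constant of $R$.

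Two counterexamples explain the assumptions. Error-free algorithms that use only the metric axioms need $\Omega(n^{3/2})$ distance evaluations even after the distortion. Without the distortion, clouds of bounded expansion in dimension $O(\log^2n)$ need time $n^{2-o(1)}$ under the Orthogonal Vectors hypothesis.

## 1. The minimum spanning tree problem and overview of results

A *cloud* is a set $R\subset\mathbb R^m$ of $n\ge2$ points. Its minimum spanning tree determines the single-linkage dendrogram, the 0-dimensional persistence diagram and the mergegram studied in Elkin's thesis [1, Chapter 5].

**Definition 1.1 (MST, aspect ratio, expansion constant).** Write $|z|$ for the Euclidean norm and $\bar B(x,r)=\{p\in R:|p-x|\le r\}$.

- An *MST* is a tree on the vertex set $R$ of least total length.
- The *aspect ratio* $\Delta$ is the diameter of $R$ divided by its smallest interpoint distance $d_{\min}$.
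- The *expansion constant* is the least $c\ge2$ with $\#\bar B(p,2r)\le c\cdot\#\bar B(p,r)$ for all $p\in R$ and $r\ge0$.

**Problem 1.2 (exact MST).** Compute an exact MST in time near-linear in $n$, with hidden factors controlled by the dimension or the expansion constant.

**Worst-case algorithms.** The planar problem takes time $O(n\log n)$ [2]. For fixed $m\ge3$, Agarwal, Edelsbrunner, Schwarzkopf and Welzl [3] obtained $O(n^{2-2/(\lceil m/2\rceil+1)+\varepsilon})$. From dimension four onwards, the problem is at least as hard as Hopcroft's point-line incidence problem [4].

**Cover trees.** March, Ram and Gray [5] claimed a parametrized near-linear bound for Borůvka's algorithm on the cover tree of [6]. Elkin [1, Chapter 4] refuted steps of their proof. His replacement bound contains the factor $c^{O(\log2\kappa)}$, where $\kappa$ is the ratio of the longest MST edge to the shortest one. This factor can be polynomial in $n$ as soon as the cloud has two separated clusters.

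The thesis asks for $c^{O(1)}n\log n$ and suggests trying Kruskal's algorithm on paired trees [1, Section 4.5]. In general metrics, a bounded doubling dimension is known to be insufficient [7, Theorem 7.4]. A recent account of exact algorithms in use appears in [8].

**Random points and approximations.** Near-linear expected time is known for independent uniform points in a cube or a ball [9, 10]. Such samples have none of the cluster structure that an MST is meant to detect. Approximate trees can be found quickly for all low-dimensional inputs [11, 12], but these bounds are polynomial in the inverse accuracy, so they do not give fast exact algorithms.

This paper keeps the cloud arbitrary and randomizes only the inner product, in the spirit of smoothed analysis [13]. The model is suggested by the experiments in [1, Section 5.7], where shapes are rescaled along the axes by random factors before their mergegrams are computed.

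**Definition 1.3 (random distortions).** Let $0<\sigma\le1/2$. A *$\sigma$-distortion* is a random symmetric matrix $Q=I+E$, where the entries of $E$ on and above the diagonal are independent and uniform in $[-\sigma/m,\sigma/m]$. A *$\sigma$-rescaling* is defined in the same way with a diagonal matrix $E$. The *distorted cloud* is $TR$ for any matrix $T$ with $T^\top T=Q$.

The cloud $R$ is fixed before $Q$ is drawn. The algorithm receives $TR$ and is not told $R$, $Q$ or $\sigma$. We identify $TR$ with $R$ under the norm $\|z\|=\sqrt{Q(z)}$, where $Q(z)=z^\top Qz$. The operator norm of $E$ is at most $\sigma$, so

$$\tfrac23|z|\le\|z\|\le\tfrac32|z|.\tag{1}$$

The number of random parameters does not depend on $n$. Lattices, collinearities and clusters survive the distortion, and so do exact ties between parallel edges of equal length.

| Reference | Input | Time for an exact MST |
|---|---|---|
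| [3] | any cloud, fixed $m\ge3$ | $O(n^{2-2/(\lceil m/2\rceil+1)+\varepsilon})$ |
| [9, 10] | independent uniform points, fixed $m$ | near-linear, expected |
| [1] | any metric space | $c^{O(\log2\kappa)}\,n\log n\cdot\alpha(n)\log2\Delta$ |
| Theorem 6.5(a) | $\sigma$-distortion of any cloud, fixed $m$ | $O(\sigma^{-m/2}n\log2\Delta)$, expected |
| Theorem 6.5(b) | $\sigma$-rescaling of any cloud, fixed $m$ | $O(\sigma^{-m/2}n\log^{1+m/2}2\Delta)$, expected |
| Theorem 6.6 | $\sigma$-distortion of any cloud, any $m$ | $c^{O(\log(m/\sigma))}\,n\log^2n$, expected |

Here $\alpha$ is the inverse Ackermann function. For fixed $m,\sigma$ and a polynomial aspect ratio, Theorem 6.5(a) gives $O(n\log n)$. All three new bounds concern Algorithm 4.2, which is correct on every Euclidean input. Counterexamples 3.1 and 3.2 show why both the Euclidean structure and the distortion are used.

**Origins of the method.** Running Kruskal's algorithm lazily over pairs of cells is an established technique [14], based on [11]. Projections onto the line through two cell centres were used for the diameter by Har-Peled [15]. The advantage of bounds with quadratic error in branch-and-bound is known from [16].

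The main new step is Lemma 5.2, which controls the expected number of places where a nearly shortest edge can occur. It is related to isolation lemmas [17, 18], which bound the gap between the two best solutions. Its change of variables adapts Minty's parametrization of monotone operators [19].

Time is measured on a real RAM with square roots and the operation $\lceil\log_2(\cdot)\rceil$.

## 2. Scales of a cloud and its compressed cover tree

This section introduces two parameters that control all our estimates. Both refer to the undistorted norm, so they are not random. A set is *$\delta$-separated* if its pairwise distances are at least $\delta$.

**Definition 2.1 (packing dimension and depth).** The *packing dimension* is the least $k\ge1$ such that, for all $r\ge\delta>0$, every $\delta$-separated subset of $R$ of diameter at most $r$ has at most $(4r/\delta)^k$ points.

An integer $j$ is *occupied* at $x\in\mathbb R^m$ if $2^j\le|p-x|<2^{j+1}$ for some $p\in R$. The *depth* $L$ is the largest number of integers occupied at a single point $x$.

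The proof below uses the packing and growth arguments of [6] and [1, Section 3.2].

**Lemma 2.2 (bounds on the parameters).**

(a) $k\le m$ and $k\le2\log_2c$.

(b) $L=O(\log2\Delta)$ and $L=O(c^2\log n)$.

*Proof.* (a) Let $X\subset R$ be $\delta$-separated with diameter at most $r$. Comparing volumes gives $\#X\le(1+2r/\delta)^m$.

For the second bound, choose $p\in X$ minimizing $\#\bar B(p,\delta/3)$. The balls of radius $\delta/3$ around the points of $X$ are disjoint and lie in $\bar B(p,4r/3)$. Hence $\#X\le c^{\lceil\log_2(4r/\delta)\rceil}\le(4r/\delta)^{2\log_2c}$.

(b) Let $p_0\in R$ be nearest to $x$. Points with $|p-x|\le2|p_0-x|$ occupy at most two integers. For any other point, $|p-x|$ and $|p-p_0|$ differ by a factor of at most two. So it suffices to consider $x\in R$, where the first bound is immediate.

If $p\in R$ and $|p-x|=3r>0$, then $\bar B(x,r)$ and $\bar B(p,r)$ are disjoint subsets of $\bar B(x,4r)$. Also $\bar B(x,r)\subset\bar B(p,4r)$. Therefore
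$$\#\bar B(x,4r)\ge(1+c^{-2})\,\#\bar B(x,r).$$
Taking every third occupied integer makes these radii grow by factors of at least four. Ball sizes are at most $n$, so $O(c^2\log n)$ integers are occupied. ∎

**Definition 2.3 (nets and essential scales).** Fix nested sets $N_{i+1}\subset N_i\subset R$, $i\in\mathbb Z$, where $N_i$ is a maximal $2^i$-separated subset of $R$. They are obtained greedily, starting from one point for large $i$. A scale $i$ is *essential* at $x$ if $\bar B(x,8\cdot2^i)$ contains two points at distance at least $2^i/8$.

The nets are used only in the analysis.

**Lemma 2.4 (numbers of essential scales).**

(a) For $x\in\mathbb R^m$ and $\Lambda\ge0$, only $O(L\log(2+\Lambda))$ scales $i$ are essential at some point within distance $\Lambda2^i$ of $x$.

(b) There are at most $2^{O(k)}n$ pairs $(v,i)$ such that $v\in N_i$ and $i$ is essential at $v$.

*Proof.* (a) One of the two points in Definition 2.3 has distance between $2^i/16$ and $(\Lambda+8)2^i$ from $x$. So $i$ is within $O(\log(2+\Lambda))$ of an integer occupied at $x$.

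(b) Replace the two points by their nearest points in $N_{i-5}$. The replacements are distinct and less than $2^{i+5}$ apart, so they cannot both belong to $N_{i+5}$. Charge $(v,i)$ to one of them, $q\in N_{i-5}\setminus N_{i+5}$. Then $|q-v|\le9\cdot2^i$. A point $q$ is charged at no more than ten scales, and by $2^{O(k)}$ points $v$ at each scale. ∎

**Definition 2.5 (compressed cover tree and cells, after [1, 20]).** A *compressed cover tree* is a rooted tree on the input points. The root has level $+\infty$, and every other point $p$ has an integer level $l(p)$. Two conditions hold.

- Distinct points of $C_i=\{p:l(p)\ge i\}$ satisfy $\|p-q\|>2^i$.
- The parent $q$ of $p$ satisfies $l(q)>l(p)$ and $\|p-q\|\le2^{l(p)+1}$.

Group the points by their first ancestor in $C_i$, counting a point as its own ancestor. This gives a partition $\Pi_i$ into *cells*, which is refined by $\Pi_{i-1}$. The ancestor defining a cell $A$ is its *centre* $p_A$.

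A singleton has *radius* $\rho(A)=0$. For any other cell, put $\rho(A)=2^{i+1}$, where $i$ is least with $A\in\Pi_i$. Its *subcells* are its parts in $\Pi_{i-1}$.

**Lemma 2.6 (properties of cells).**

(a) Every $a\in A$ satisfies $\|a-p_A\|\le\rho(A)$, and $A$ has at most $2^{O(k)}$ subcells.

(b) If $\rho(A)=2^i$ and $|v-p_A|\le2\cdot2^i$, then $i$ is essential at $v$.

(c) $\log n=O(kL)$.

*Proof.* (a) Sum the geometric series of parent distances. The centres of subcells are more than $\rho(A)/4$ apart in $\|\cdot\|$, so (1) and Definition 2.1 bound their number.

(b) By (1), two such centres lie in $\bar B(v,3.5\cdot2^i)$ and are more than $2^i/6$ apart in $|\cdot|$.

(c) By (b) and Lemma 2.4(a), each point lies in $O(L)$ distinct cells. So the tree of cells has $n$ leaves, height $O(L)$ and degrees $2^{O(k)}$. ∎

**Lemma 2.7 (construction).** A compressed cover tree can be built in time $2^{O(k)}mnL$, with every cell stored as an interval of one array.

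*Proof.* We use the insertion method of [1, Section 3.6]. To insert $x$, find the least $j$ such that $\|x-q\|\le2^j$ for some $q\in C_j$. Make $x$ a child of $q$ at level $j-1$. Minimality of $j$ preserves separation.

The point $q$ belongs to one of the sets $V_i=\{q\in C_i:\|x-q\|\le2^{i+1}\}$, each of size $2^{O(k)}$. Every member of $V_{i-1}$ lies in $V_i$ or is a child, at level $i-1$, of a member of $V_i$. Keep children sorted by level and descend from the root. At each step, jump to the next level at which a current candidate has a child.

Each visit either discards a candidate that has left $V_i$, or finds a member of $V_i$ with a child at level $i-1$. In the second case $i$ is essential at $x$, which happens $O(L)$ times. Visits of the first kind are charged to the discarded candidates. Thus one insertion costs $2^{O(k)}mL$.

Finally, a depth-first traversal of the $O(n)$ distinct cells produces the array. ∎

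## 3. Counterexamples for metric algorithms and undistorted clouds

Counterexample 3.1 shows that pruning by the triangle inequality cannot solve Problem 1.2, even after a distortion. It uses the hidden short edge of [7, Theorem 7.4], but the slow input is now a planar Euclidean cloud.

**Counterexample 3.1 (metric algorithms).** Consider an algorithm, possibly randomized, that accesses its input only by evaluating distances. Suppose that it never errs on metric spaces with expansion constant at most $64$. Then it makes $\Omega(n^{3/2})$ evaluations on the distorted cloud $R=\{1,\dots,q\}\times\{0,q\}$, for every $Q$ allowed by Definition 1.3.

*Proof.* Let $q$ be large, and put $a_i=(i,0)$ and $b_j=(j,q)$. Counting points in the rows gives $c\le4$. We have $\|a_i-b_j\|=f(j-i)$, where
$$f(x)^2=\eta^2(x-x_0)^2+f_0^2,\qquad \eta^2=Q_{11}\in[\tfrac34,\tfrac54],\qquad |x_0|\le\tfrac q3,\qquad f_0^2\ge\tfrac23q^2.$$
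For $|x|\le q$, these bounds give $|f'(x)|\le\eta\sqrt{10/13}<0.88\eta$.

Call $(a_i,b_j)$ a *candidate* if $|j-i-x_0|\le\sqrt q/5$. There are $\Omega(q^{3/2})$ candidates, each of length less than $f_0+1/20$. Shorten one candidate $(a,b)$ by $1/20$ and keep all other distances.

The result is a metric. Indeed, if $p\ne a$ is in the row of $a$, then $\|p-a\|\ge\eta$, so
$$\|p-b\|\le\|a-b\|+0.88\|p-a\|\le\|a-b\|+\|p-a\|-\tfrac1{10}.$$
Also $\|p-a\|\le\eta q<2f_0-\frac1{20}$. The row of $b$ is symmetric, and no other triangle inequality is weakened.

Both metrics are within a factor of two of the undistorted one, so their expansion constants are at most $4^3$. In the new metric, $(a,b)$ is the unique shortest edge between the rows and belongs to every MST.

An MST of the unmodified input has only one edge between the rows. If another candidate was never evaluated, the same run returns a wrong tree after that candidate is shortened. ∎

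In the *Orthogonal Vectors* problem, we are given $x_1,\dots,x_M,y_1,\dots,y_M\in\{0,1\}^d$ with $d=\lceil\log^2M\rceil$. The question is whether some $x_i\cdot y_j=0$. The *OV hypothesis*, assumed here for our machine model, excludes randomized time $O(M^{2-\varepsilon})$. It follows from the randomized Strong Exponential Time Hypothesis for the same model [21].

The next construction combines the standard reduction from OV to closest pairs [22] with Lenz's configuration of orthogonal circles.

**Counterexample 3.2 (the distortion and its cost are necessary).** Assume the OV hypothesis.

(a) For no $\varepsilon>0$ can an MST be found in time $O(n^{2-\varepsilon})$ for all undistorted clouds with $c=O(1)$, $\Delta=O(n)$ and $m=O(\log^2n)$.

(b) Fix an integer $\nu\ge1$. No algorithm has expected time $O(n^{3/2}(m/\sigma)^{\nu/5})$ on $\sigma$-distortions of all clouds with $k\le4\nu$, for all $m$ and $\sigma$.

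*Proof.* By repeating vectors, assume that $M=q^\nu$, where $q\ge8$ is a power of two. Let $\tau_1,\dots,\tau_M\in\mathbb R^{2\nu}$ be the points of the product of $\nu$ regular $q$-gons of radius one. They are $4/q$-separated. With $\eta=1/(q\sqrt d)$, form the cloud
$$a_i=(\tau_i,\,0,\,2\eta x_i),\qquad b_j=(0,\,\tau_j,\,\eta(\mathbf 1-2y_j)).$$
Then
$$|a_i-b_j|^2=\gamma+8\eta^2\,x_i\cdot y_j,\qquad\text{where }\gamma=2\nu+q^{-2}\le3\nu.$$

Deleting the last $d$ coordinates shrinks distances by a factor of at most $\sqrt{5/4}$. The volume argument of Lemma 2.2 therefore gives $k\le4\nu$. For $\nu=1$, comparison with the two polygons also gives $c=O(1)$ and $\Delta=O(n)$.

Every MST contains a shortest edge between the two groups. Testing its edges for orthogonality solves the OV instance, which proves (a).

For (b), apply a $\sigma$-distortion with $\sigma=\eta^2/\nu$. Since $(1+\sigma)\gamma<(1-\sigma)(\gamma+8\eta^2)$, the same test still works. Here $m/\sigma=M^{2/\nu+o(1)}$, so the assumed algorithm would solve OV in expected time $M^{1.9+o(1)}$. ∎

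## 4. Kruskal's algorithm on paired cover trees

This section describes the algorithm and proves its correctness in Theorem 4.3. Lemma 4.4 then shows that a distant pair of cells is refined only if it contains an almost shortest edge. Inner products $\langle\cdot,\cdot\rangle$ are those of the input norm $\|\cdot\|$.

**Definition 4.1 (key of a pair).** Put $\rho(A,B)=\max\{\rho(A),\rho(B)\}$. For disjoint cells $A,B$, let $u=(p_A-p_B)/\|p_A-p_B\|$ and define the *key*
$$\ell(A,B)=\min_{a\in A}\langle a,u\rangle-\max_{b\in B}\langle b,u\rangle.$$
Set $\ell(A,A)=0$.

The key is a lower bound for all distances between $A$ and $B$. It is exact for two singletons, and it takes time $O(m(\#A+\#B))$ to compute.

**Algorithm 4.2 (exact MST).** Build the cover tree. Start with a forest $F$ without edges and a priority queue containing the pair $(R,R)$. While the queue is non-empty, extract a pair $(A,B)$ with the least key $\ell$. Put $\rho=\rho(A,B)$ and apply the first rule that fits.

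1. If $\ell>\rho$ and $p_A,p_B$ are connected in $F$, discard the pair.
2. If $\rho=0$, add the edge $(p_A,p_B)$ to $F$.
3. Otherwise *refine* the pair. Replace each of $A,B$ that has radius $\rho$ by its subcells. Insert all resulting unordered pairs, except pairs of a singleton with itself.

Return $F$.

**Theorem 4.3 (correctness).** Algorithm 4.2 returns an MST of every Euclidean input. Whenever a key $\ell$ is extracted, any two points at distance less than $\ell$ are already connected in $F$.

*Proof.* We maintain the invariant that any two distinct points are connected in $F$ or are represented by a pair of cells in the queue. Keys are lower bounds, so the invariant implies the second claim.

Rules 2 and 3 clearly preserve the invariant. Under Rule 1, every point of $A$ or $B$ is within $\rho<\ell$ of its centre, and so is connected to it. Hence all of $A\cup B$ is connected, and the invariant is preserved again.

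An edge added by Rule 2 has length $\ell>0$. It joins different components because Rule 1 did not apply. By the second claim, no shorter edge joins different components. Thus the algorithm performs a run of Kruskal's algorithm. The tree of cells is finite, so the queue eventually empties, and then $F$ is connected. ∎

By induction, the two cells of a queued pair belong to a common partition. If their pair has radius $\rho=2^i$, both belong to $\Pi_{i-1}$. By (1), the centres of this partition are $\rho/3$-separated in $|\cdot|$. No pair is queued twice.

**Lemma 4.4 (refined pairs are almost shortest).** Suppose that $(A,B)$ is refined with key $\ell$ and radius $\rho$, and that $s=\|p_A-p_B\|>3\rho$. Then $\ell\ge s-2\rho$, and the following hold.

(a) Some $a\in A$ and $b\in B$ satisfy $\|a-b\|^2\le\ell^2+4\rho^2$.

(b) If $a',b'\in R$ satisfy $\|a'-p_A\|<\ell$ and $\|b'-p_B\|<\ell$, then $\|a'-b'\|\ge\ell$.

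*Proof.* Let $a,b$ attain the key. The vector $a-b$ differs from $su$ by at most $2\rho$. So its component along $u$ is $\ell\ge s-2\rho$, and its orthogonal component has length at most $2\rho$. This proves (a).

Since $\ell>\rho$ and Rule 1 did not apply, $p_A$ and $p_B$ were not connected. If (b) failed, Theorem 4.3 would connect them through $a'$ and $b'$. ∎

The error in (a) is quadratic in $\rho$. The triangle inequality alone would give an error of order $s\rho$.

## 5. Near ties under a random distortion

This section proves the key Lemma 5.2. Many edges can be tied under every distortion, so we study their difference vectors. The lemma compares near ties, at all scales at once, with proximity to one small random set.

**Definition 5.1 (near tie).** Let $\Omega=\{z:|z-z_0|\le1/8\}$, where $1\le|z_0|\le2$. Let $Z\subset\Omega$ be a fixed non-empty finite set. For $w\in\Omega$ and $\rho>0$, the event $\mathrm{Tie}(w,\rho)$ says that some $z\in Z$ satisfies
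$$|z-w|\le6\rho\qquad\text{and}\qquad Q(z)\le\min_{z'\in Z}Q(z')+4\rho^2.$$

**Lemma 5.2 (localization of near ties).** There is a random finite set $S\subset\mathbb R^m$, whose distribution does not depend on $w$ or $\rho$, such that
$$\Pr[\mathrm{Tie}(w,\rho)]\le3\Pr[\operatorname{dist}(w,S)\le\Lambda\rho]\tag{2}$$
in the following two cases. The distance is measured in $|\cdot|$.

(a) For a $\sigma$-distortion, (2) holds for all $\rho>0$, with $\#S=1$ and $\Lambda=O(\sqrt{m^3/\sigma})$.

(b) For a $\sigma$-rescaling and a prescribed $\varepsilon\in(0,1/2]$, it holds for all $\rho\ge\varepsilon$, with $\#S\le2^m$ and $\Lambda=O(\sqrt{m^3\log(1/\varepsilon)/\sigma})$.

*Proof.* **Step 1: a penalty.** We construct a function on $\Omega\times\Omega$ of the form
$$D(z,w)=h(z)+z^\top G_wz+g(w),\qquad\text{with}\qquad D(z,w)\le\beta|z-w|^2.$$
The matrix $G_w$ will be symmetric, with entries at most $\beta$ in absolute value. In case (b) it will be diagonal.

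In case (a), take $\beta=20$ and $G_w=-2ww^\top$, with
$$D(z,w)=|z|^4-2(z\cdot w)^2+|w|^4=\tfrac12|z-w|^2|z+w|^2+\tfrac12\big((z-w)\cdot(z+w)\big)^2.$$
Since $7/4\le|z+w|\le17/4$, we get $|z-w|^2\le D(z,w)\le20|z-w|^2$.

In case (b), let $\bar z$ have the coordinates $\bar z_r=\sqrt{z_r^2+\varepsilon^2}\in[\varepsilon,3]$. Put
$$D(z,w)=\sum_{r=1}^m\phi(\bar z_r^2,\bar w_r^2),\qquad\text{where }\phi(a,b)=a\ln(a/b)-a+b.$$
This has the required form, with $G_w=\operatorname{diag}(-\ln\bar w_r^2)$. For $a,b>0$,
$$(\sqrt a-\sqrt b)^2\le\phi(a,b)\le(a-b)\ln(a/b)\le(\sqrt a-\sqrt b)^2\big(4+|\ln(a/b)|\big).$$
The first inequality is $\ln y\le y-1$ at $y=\sqrt{b/a}$. The second adds $\phi(b,a)\ge0$. The third follows from $(y+1)\ln y\le(y-1)(2+\ln y)$ for $y\ge1$. Thus, with $\beta=4+2\ln(3/\varepsilon)$,
$$|\bar z-\bar w|^2\le D(z,w)\le\beta|\bar z-\bar w|^2\le\beta|z-w|^2.$$

**Step 2: the set $S$.** Put $t=\sigma/(m^3\beta)$ and $\Lambda=6/\sqrt t$. The matrix $Q$ is uniform in a box of dimension at most $m^2$ and half-width $\sigma/m$. Let $Q'$ be uniform in the concentric box of half-width $\sigma/m+t\beta$. The ratio of their volumes is at most $(1+m^{-2})^{m^2}<3$.

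Let $z^*=z^*(Q')$ minimize $Q'(z)+t\,h(z)$ over $Z$, with ties broken in a fixed order. In case (a), take $S=\{z^*\}$. In case (b), let $S$ consist of all vectors obtained from $z^*$ by changing signs of coordinates. These definitions involve neither $w$ nor $\rho$.

**Step 3: a translation.** Fix $w$ and $\rho$. Suppose that $\mathrm{Tie}(w,\rho)$ holds at $Q$, with witness $z$. The matrix $Q'=Q+tG_w$ lies in the larger box, and $z^*(Q')$ minimizes $Q(\cdot)+tD(\cdot,w)$ over $Z$. Since $t\beta\le1/2$,
$$tD(z^*,w)\le Q(z)-Q(z^*)+tD(z,w)\le4\rho^2+36t\beta\rho^2\le22\rho^2.$$

In case (a), this gives $|z^*-w|\le5\rho/\sqrt t$.

In case (b), it gives $|\bar z^*-\bar w|\le5\rho/\sqrt t$. Choose the signs of $z^*$ to agree with those of $w$. Since $0\le\bar z_r-|z_r|\le\varepsilon\le\rho$ for every vector $z$, the resulting point of $S$ is within $5\rho/\sqrt t+\sqrt m\rho\le\Lambda\rho$ of $w$.

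So translation by $tG_w$ maps the event $\mathrm{Tie}(w,\rho)$ into the event $\operatorname{dist}(w,S)\le\Lambda\rho$. Translations preserve volume, which proves (2). ∎

## 6. Time complexity proof

The main results are Theorems 6.5 and 6.6. The cover tree depends on $Q$, so its cells cannot be substituted into Lemma 5.2. We therefore charge refined pairs to events defined by the undistorted cloud.

**Definition 6.1 (pairs seen from a point).** For $x\in R$ and $\rho=2^i$, let $\mathcal P(x,i)$ consist of the refined pairs $(A,B)$, taken in either order, with $\rho(A,B)=\rho$ and $|x-p_A|\le2\rho$.

Such a pair is *close* if $|x-p_B|<2^{i+8}$. The other pairs are *far*. They are divided into the sets $\mathcal P(x,i,j)$, $j\ge i+8$, by the condition $2^j\le|x-p_B|<2^{j+1}$.

Put
$$W=\sum_{x\in R}\sum_i\#\mathcal P(x,i),\qquad W_0=\sum_i\ \sum_{\substack{x\in N_i\\ i\text{ essential at }x}}\#\mathcal P(x,i).$$

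**Lemma 6.2 (deterministic estimates).**

(a) Algorithm 4.2 runs in time $2^{O(k)}(mnL+mW+W_0\log n)$.

(b) Close pairs contribute at most $2^{O(k)}nL$ to $W$ and at most $2^{O(k)}n$ to $W_0$.

(c) Lemma 4.4 applies to every $(A,B)\in\mathcal P(x,i,j)$. Its key satisfies $\ell\le\|a'-b'\|$ for all $a'\in\bar B(x,2^j/8)$ and $b'\in\bar B(p_B,2^j/8)$.

*Proof.* (a) One refinement costs $2^{O(k)}(m(\#A+\#B)+\log n)$. This includes the later queue and union-find operations for the inserted pairs.

Every $x\in A$ has $|x-p_A|\le1.5\rho$. So the sum of $\#A+\#B$ over all refinements is at most $2W$.

To count refinements, order each pair so that $\rho(A)=\rho=2^i$, and choose $x\in N_i$ within $\rho$ of $p_A$. By Lemma 2.6(b), the pair is counted in $W_0$. Adding the construction time from Lemma 2.7 proves (a).

(b) By packing, each $\mathcal P(x,i)$ has at most $2^{O(k)}$ close pairs. If it has one, then $i$ is essential at $p_A$ or $p_B$, and both are within $2^{i+8}$ of $x$. Now apply Lemma 2.4.

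(c) Use $2^j$ as the unit of length, so that $\rho\le1/256$. Then $s\ge\frac23(1-2\rho)>3\rho$ and $\ell\ge s-2\rho>1/2$. Both $\|a'-p_A\|$ and $\|b'-p_B\|$ are at most $\frac32(\frac18+2\rho)<1/2$. Lemma 4.4(b) finishes the proof. ∎

Take $\Lambda\ge6$ from the proof of Lemma 5.2, using $\varepsilon=1/(2\Delta)$ for a rescaling. Put $K=\Lambda^k$ for a distortion and $K=2^m\Lambda^k$ for a rescaling.

**Lemma 6.3 (expected numbers of far pairs).** For all $x,i,j$,
$$\mathbb E\,\#\mathcal P(x,i,j)\le2^{O(k)}K,\qquad\sum_{i\le j-8}\mathbb E\,\#\mathcal P(x,i,j)\le2^{O(k)}KL\log\Lambda.$$

*Proof.* Fix $x$ and $j$, and use $2^j$ as the unit of length. Before this change of units, any positive radius is at least $\frac23d_{\min}$, and we may assume that $2^j$ is at most the diameter. So only radii $1/(2\Delta)\le\rho\le1/256$ need be considered.

Fix a maximal $1/32$-separated subset $Y$ of $\{p\in R:1\le|p-x|<2\}$. It has at most $2^{O(k)}$ points. For $y\in Y$, put
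$$Z_y=\{a'-b':a'\in\bar B(x,1/16),\ b'\in\bar B(y,1/16)\}.$$
This set does not depend on $Q$. It satisfies Definition 5.1 with $z_0=x-y$.

Let $(A,B)\in\mathcal P(x,i,j)$. Choose $y\in Y$ with $|y-p_B|<1/32$ and $v\in N_i$ with $|v-p_B|<\rho$. Then $A\subset\bar B(x,1/16)$, $B\subset\bar B(y,1/16)$ and $|v-y|\le1/8$.

Lemma 6.2(c) gives $\min_{Z_y}Q\ge\ell^2$. Lemma 4.4(a) gives $z=a-b\in Z_y$ with $Q(z)\le\ell^2+4\rho^2$. Moreover,
$$|z-(x-v)|\le|a-x|+|b-v|\le3.5\rho+2.5\rho=6\rho.$$
Hence $\mathrm{Tie}(x-v,\rho)$ holds for $Z_y$. By Lemma 2.6(b), the scale $i$ is essential at $x$ or at $v$. By packing, each triple $(y,v,i)$ arises from at most $2^{O(k)}$ pairs.

Fix $y$. Call $(v,i)$ *admissible* if $\rho$ is in the range above, $v\in N_i$, $|v-y|\le1/8$, and $i$ is essential at $x$ or at $v$. Admissibility does not depend on $Q$. For any fixed collection of admissible pairs, Lemma 5.2 gives
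$$\sum_{(v,i)}\Pr[\mathrm{Tie}(x-v,\rho)]\le3\,\mathbb E\,\#\{(v,i):\operatorname{dist}(v,x-S)\le\Lambda\rho\}.$$

Now fix the outcome $S$ and a point $x'\in x-S$. At each scale, at most $(8\Lambda)^k$ points of $N_i$ lie within $\Lambda\rho$ of $x'$. By Lemma 2.4(a), applied at $x$ and at $x'$, only $O(L\log\Lambda)$ scales contain an admissible such point. Summing over $x'$ and $y$ proves both bounds. ∎

The next lemma is a version, at scale $2^i$, of the classical angle bound on vertex degrees in a Euclidean MST.

**Lemma 6.4 (few values of $j$).** Fix $x$ and $i$. Let $J$ be the set of all $j$ for which $\mathcal P(x,i,j)$ is non-empty in some run, for some allowed $Q$. Then $\#J\le4\cdot6^m$.

*Proof.* For each $j\in J$, fix such a run and a pair $(A,B)\in\mathcal P(x,i,j)$. Put $b_j=p_B$ and $u_j=(b_j-x)/|b_j-x|$.

Take $j,j'\in J$ with $j'\le j-4$. Then $r=|b_{j'}-x|$ lies between $256\rho$ and $2^j/8$. In the norm of the run chosen for $j$, Lemma 6.2(c) gives
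$$\|b_j-b_{j'}\|\ge\ell\ge\|b_j-p_A\|-2\rho\ge\|b_j-x\|-5\rho.$$
On the other hand, $b_j-b_{j'}=(b_j-x-ru_j)+r(u_j-u_{j'})$. By (1),
$$\|b_j-b_{j'}\|\le\|b_j-x\|-\tfrac23r+\tfrac32r|u_j-u_{j'}|.$$
It follows that $|u_j-u_{j'}|>2/5$. By volume, there are at most $6^m$ unit vectors with this separation. Apply this bound to each residue class of $j$ modulo four. ∎

**Theorem 6.5 (exact MST in a fixed dimension).** Fix $m$. For any cloud $R\subset\mathbb R^m$ with aspect ratio $\Delta$ and packing dimension $k\le m$, Algorithm 4.2 finds an exact MST of the distorted cloud in expected time

(a) $O(\sigma^{-k/2}\,n\log2\Delta)$ for a $\sigma$-distortion;

(b) $O(\sigma^{-k/2}\,n\log^{1+k/2}2\Delta)$ for a $\sigma$-rescaling.

The hidden constants depend only on $m$.

*Proof.* Positive radii lie between $\frac23d_{\min}$ and six times the diameter. So $i$ ranges over a fixed set of $O(\log2\Delta)$ values.

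By Lemmas 6.3 and 6.4, each $\mathcal P(x,i)$ contains $O(K)$ far pairs in expectation. Together with Lemmas 2.2(b), 2.4(b) and 6.2(b), this gives
$$\mathbb EW=O(Kn\log2\Delta),\qquad\mathbb EW_0=O(Kn).$$
Since $n\le(4\Delta)^m$, Lemma 6.2(a) bounds the expected time by $O(Kn\log2\Delta)$. Finally, $K=O(\sigma^{-k/2})$ in case (a), and $K=O((\sigma^{-1}\log2\Delta)^{k/2})$ in case (b). ∎

**Theorem 6.6 (exact MST in any dimension).** For any $m$ and any cloud $R\subset\mathbb R^m$, Algorithm 4.2 finds an exact MST of its $\sigma$-distortion in expected time $(m/\sigma)^{O(k)}nL^2$. In particular, the expected time is at most each of
$$(m/\sigma)^{O(k)}\,n\log^22\Delta\qquad\text{and}\qquad c^{O(\log(m/\sigma))}\,n\log^2n.$$
The hidden constants are absolute.

*Proof.* The set $\mathcal P(x,i,j)$ is empty unless $j$ is one of the at most $L$ integers occupied at $x$. Lemmas 6.3, 2.4(b) and 6.2(b) therefore give
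$$\mathbb EW\le2^{O(k)}KnL^2\log\Lambda,\qquad\mathbb EW_0\le2^{O(k)}KnL.$$
Insert these bounds into Lemma 6.2(a), and use $\log n=O(kL)$ from Lemma 2.6(c). Since $m/\sigma\ge2$, all factors other than $nL^2$ are absorbed by $(m/\sigma)^{O(k)}$. The last two bounds follow from Lemma 2.2. ∎

**Corollary 6.7 (mergegram and related structures).** The expected time bounds of Theorems 6.5 and 6.6 also hold for computing the following objects of the distorted cloud exactly:

- the single-linkage dendrogram;
- the 0-dimensional persistence diagram;
- the mergegram;
- a closest red-blue pair, for any colouring that uses both colours.

*Proof.* The first three are obtained from an MST by sorting and union-find in time $O(n\log n)$ [1, Sections 5.4–5.5]. Every MST contains a shortest edge between the two colour classes. ∎

## 7. Discussions: contributions and future steps

Theorems 6.5 and 6.6 solve Problem 1.2 in expectation for randomly distorted Euclidean clouds, under the stated bounds on the parameters. The ratio $\kappa$ of MST edge lengths in [1] is replaced by $m/\sigma$, which does not depend on how the cloud is clustered. By Markov's inequality, for any one cloud, at most a fraction $\delta$ of the allowed inner products exceed the time bound by a factor $1/\delta$.

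These are not worst-case bounds. The output is an MST of the distorted cloud, which may differ from an MST of $R$. Counterexample 3.1 rules out the bound $c^{O(1)}n\log n$ sought in [1] for error-free algorithms on general metrics. Under the OV hypothesis, Counterexample 3.2 shows that the exponent $O(k)$ in Theorem 6.6 is optimal up to a constant factor.

Three questions remain open.

- Can $\log2\Delta$ in Theorem 6.5(a) be replaced by a power of $\log n$? The expected number of refinements is already $O(\sigma^{-k/2}n)$ for every aspect ratio, so the main obstacle is the cost of computing keys.
- Does a similar theorem hold for every norm on $\mathbb R^m$? Lemma 4.4(a) uses the smoothness of the Euclidean ball.
- What is the best exponent of $1/\sigma$ in a fixed dimension?
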